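\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.15in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\spt}{spt}

\title{Uniform approximation of couplings with overlapping marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bindini and Rajala showed that a small uniform change in the one-variable marginals of a continuous coupling on a compact space can be matched by a small uniform change in the coupling. For a connected family of overlapping marginals this is false. If the family is acyclic, we recover it for marginals bounded in a H\"older norm whose order $s$ exceeds the Perron eigenvalue of an explicit integer matrix. This condition is optimal on Euclidean spaces when any two marginals share at most one vector variable, and on cubes for three classes of families. For two marginals with $a$ and $b$ unshared coordinates it reads $s>\sqrt{ab}$. For cyclic families no smoothness suffices.
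\end{abstract}

\maketitle

\section{Introduction}

Fix positive integers $d_1,\dots,d_N$. We work with the Lebesgue measure, either \emph{on cubes}, where $X_j=[0,1]^{d_j}$ for all $j$, or \emph{on the whole space}, where $X_j=\R^{d_j}$ for all $j$. For $I\subseteq\{1,\dots,N\}$ put
\[ X_I=\prod_{j\in I}X_j,\qquad d(I)=\sum_{j\in I}d_j, \]
and let $X$ be the full product and $D$ its dimension. A \emph{density} is a continuous, compactly supported, non-negative function with integral one, and a \emph{coupling} is a density on $X$. The operator $\pi_I$ integrates out the variables whose indices are not in $I$.

A \emph{pattern} is a family $\cH$ of $m\ge2$ sets with union $\{1,\dots,N\}$, none containing another, which is connected: it cannot be split into two non-empty subfamilies with disjoint unions. A \emph{system of marginals} $\rho=(\rho_I)_{I\in\cH}$ consists of densities $\rho_I$ on $X_I$ which are \emph{consistent}, meaning that $\pi_{I\cap J}\rho_I=\pi_{I\cap J}\rho_J$ for all $I,J\in\cH$. We denote by $\Pi(\rho)$ the set of couplings $P$ with $\pi_IP=\rho_I$ for all $I\in\cH$.

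Motivated by regularized optimal transport, Bindini and Rajala \cite{BR} considered one-variable marginals on compact spaces. They proved that if such marginals are uniformly close to those of a continuous coupling $P$, then they are the marginals of a coupling uniformly close to $P$. They also found the sharp relation between the two errors for Lipschitz $P$. A Sobolev counterpart had been obtained in \cite{BDP}. Overlapping constraints occur in the gluing lemma and in the multistochastic transport problem \cite{GKZ}, so it is natural to ask how far the theorem of \cite{BR} extends to them.

The answer depends on the smoothness of the new marginals. For $s=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$, let $\norm{\cdot}_s$ be the $C^{k,\alpha}$ norm; in particular $\norm{\cdot}_1$ is the Lipschitz norm. We write $\norm{\cdot}_\infty$ for the uniform norm. We call a pattern \emph{$s$-stable} if for every coupling $P$ and all $L,\eps>0$ there is $\sigma>0$ with the following property: whenever a system of marginals satisfies
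\[ \norm{\rho_I}_s\le L,\qquad \norm{\rho_I-\pi_IP}_\infty<\sigma\qquad\text{for all }I\in\cH, \]
there is $P'\in\Pi(\rho)$ with $\norm{P'-P}_\infty<\eps$. An $s$-stable pattern is also stable for every larger exponent.

The underlying existence problem for measures is classical. A pattern is \emph{acyclic} if it has a \emph{junction tree}, that is, a tree $T$ with vertex set $\cH$ in which the members containing any given index form a subtree. For instance, the edges of a connected graph form an acyclic pattern exactly when the graph is a tree. Acyclic patterns are those for which consistent marginals always come from a joint measure \cite{V,K}; see also \cite{BFMY,AK}. For other patterns, existence is proved in \cite{GKZ} when all marginals of a given order are prescribed and their densities lie between sufficiently close positive constants. We know of no earlier result on the smoothness needed for uniform approximation with overlapping marginals.

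The obstacle comes from the zeros of the marginals. In \cite{BR} a little mass is removed from $P$ and then put back as a product divided by a positive number. When the marginals overlap, one must divide by functions, and these may vanish.

To measure the resulting loss, fix a junction tree $T$. The \emph{separator} of an edge $e=IJ$ is $S_e=I\cap J$, which is non-empty by connectedness. For $J\ne I$ let $S(J,I)$ be the separator of the first edge on the path from $J$ to $I$. Define an $m\times m$ matrix by
\[ A_{II}=0,\qquad A_{IJ}=d\bigl(J\setminus S(J,I)\bigr)\quad(J\ne I). \]
Its off-diagonal entries are positive, so its spectral radius $\lambda$ is an eigenvalue with positive left and right eigenvectors.

\begin{thm}\label{thm:main}
Let $\cH$ be an acyclic pattern, and let $\lambda$ be as above.
\begin{enumerate}[(i)]
\item If $s>\lambda$, then $\cH$ is $s$-stable, on cubes and on the whole space.
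\item If any two members of $\cH$ share at most one index, then $\cH$ is $s$-stable on the whole space if and only if $s>\lambda$.
\item The same equivalence holds both on cubes and on the whole space in each of the following cases:
\begin{enumerate}[(a)]
\item $d(I)$ is the same for all $I\in\cH$;
\item $\cH$ is the star $\{\{i,N\}:1\le i<N\}$;
\item $\cH$ is the edge set of a tree, and $\max_jd_j\le(1+\sqrt{N-1})\min_jd_j$.
\end{enumerate}
\end{enumerate}
\end{thm}

In case (a), $\lambda=D-d(I)$. For the edge set of any tree, $\lambda$ is the only positive zero of
\begin{equation}\label{eq:psi}
\Psi(s)=1-\sum_{j=1}^Np_j+\sum_{\{i,j\}\in\cH}p_ip_j,\qquad p_j=\frac{d_j}{s+d_j}.
\end{equation}
For a star this equation becomes $\sum_{i<N}p_i=1$. Thus for two marginals $\rho(x,y)$ and $\rho'(y,z)$, with $x$ of dimension $a$ and $z$ of dimension $b$, the critical smoothness is $\sqrt{ab}$. For a path on four variables of dimensions $1,1,2,2$ it is $\sqrt[3]{2}+\sqrt[3]{4}$.

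In all our counterexamples $P$ is $C^\infty$, and the new marginals are those of a $C^\infty$ coupling. The failure is therefore never caused by $\Pi(\rho)$ being empty.

Theorem \ref{thm:main} and formula \eqref{eq:psi} are proved in Section \ref{sec:proof}. Section \ref{sec:remarks} contains three complements.
\begin{enumerate}[A.]
\item A pattern which is not acyclic is not $s$-stable for any $s$, and even $C^\infty$ convergence of the marginals does not help.
\item A Lipschitz bound on the marginals is insufficient for every pattern.
\item For stars on cubes and $s>\lambda$, when $\norm{P}_s$ is bounded as well, the optimal threshold $\sigma$ has order $\eps^{1/\gamma}$, where $\gamma=1-\sum_{i<N}p_i$.
\end{enumerate}

Outside the cases in (ii) and (iii) we do not claim that $\lambda$ is optimal. For general acyclic patterns we obtain only the two-sided bound in Remark B.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

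Constants $C,c>0$ may depend on the pattern, the dimensions, $s$ and $L$, and may change from line to line.

Fix $I\in\cH$, and assign each index to the member of $\cH$ which contains it and is nearest to $I$ in $T$. This shows that $I$ and the sets $J\setminus S(J,I)$, $J\ne I$, partition $\{1,\dots,N\}$. Hence row $I$ of $A$ has sum $D-d(I)$, and
\begin{equation}\label{eq:rows}
D-\max_Id(I)\le\lambda\le D-\min_Id(I).
\end{equation}

Let $g=(g_I)$ be a consistent family of non-negative continuous functions with compact support, of any total mass. For $S\subseteq I$ write $g_S=\pi_Sg_I$. By continuity, $g_I(x_I)>0$ implies $g_S(x_S)>0$. The classical \emph{Markov combination} of $g$ (see \cite{DL}) is
\[ G(g)=\frac{\prod_{I\in\cH}g_I}{\prod_{e}g_{S_e}} \]
where all the $g_I$ are positive, and $G(g)=0$ elsewhere. Here $e$ runs over the $m-1$ edges of $T$. With the convention $0/0=0$, for every $I$ we have
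\begin{equation}\label{eq:rooted}
G(g)=g_I\prod_{J\ne I}\frac{g_J}{g_{S(J,I)}}.
\end{equation}
If $J\ne I$ is a leaf, the variables in $J\setminus S(J,I)$ occur only in its factor. This factor integrates to one unless $g_{S(J,I)}=0$, in which case the factor of the neighbour of $J$ vanishes. Removing leaves one at a time gives $\pi_IG(g)=g_I$.

We start from a standard interpolation inequality. It is the higher-order form of the key lemma in \cite[Section 2]{BR}.

\begin{lemma}\label{lem:interp}
Let $S\subsetneq I$, and let $f\ge0$ be a compactly supported function on $X_I$ with $\norm{f}_s\le L$. Then
\[ \pi_Sf(x_S)\ge c\,f(x)^{1+d(I\setminus S)/s}\qquad\text{for all }x\in X_I. \]
\end{lemma}

\begin{proof}
Put $a=d(I\setminus S)$, freeze $x_S$, and take a cube in $X_{I\setminus S}$ of side $r\le1$ containing $x_{I\setminus S}$. On this cube $f$ differs by at most $CLr^s$ from its Taylor polynomial of degree $\lceil s\rceil-1$ at $x_{I\setminus S}$. The maximum of a polynomial of that degree on a cube is at most a constant times the average of its absolute value. Therefore
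\[ f(x)\le C_0r^{-a}\pi_Sf(x_S)+C_0Lr^s \]
for some $C_0\ge1$. If $f(x)>0$, choose $r^s=f(x)/(2C_0L)$.
\end{proof}

The left eigenvector of $A$ now controls the Markov combination.

\begin{lemma}\label{lem:markov}
If $s>\lambda$, there is $\theta>0$ such that every system of marginals with $\norm{\rho_I}_s\le L$ satisfies
\[ G(\rho)(x)\le C\Bigl(\min_I\rho_I(x_I)\Bigr)^\theta\qquad\text{for all }x\in X. \]
\end{lemma}

\begin{proof}
Consider a point where all the $\rho_I$ are positive. By \eqref{eq:rooted} and Lemma \ref{lem:interp},
\[ G(\rho)\le C\rho_I\prod_J\rho_J^{-A_{IJ}/s}\qquad\text{for every }I. \]
Let $w$ be the positive vector with $\sum_Iw_IA_{IJ}=\lambda w_J$ and $\sum_Iw_I=1$. Raising the $I$-th inequality to the power $w_I$ and multiplying, we get
\[ G(\rho)\le C\prod_J\rho_J^{\,w_J(1-\lambda/s)}. \]
Since $\rho_J\le L$, we may take $\theta=(1-\lambda/s)\min_Jw_J$.
\end{proof}

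As in \cite{BR}, we remove some mass from $P$ and then put it back with the required marginals. The missing marginals need not be smooth, so we compare them pointwise with $\rho$.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $V\ge1$ bound the measures of all sections of $\spt P$ obtained by fixing $x_I$ for some $I\in\cH$. Given $0<\eta<1/2$, set
\[ h=\eta^{m/\theta},\qquad\kappa=\frac{\eta h}{2V},\qquad P_0=(1-2\eta)(P-\kappa)_+. \]
By compactness there is $b>0$ such that $\pi_IP(x_I)\ge b$ for all $I$ whenever $P(x)\ge\kappa$. Take $\sigma=\eta\min(b,h/2)$, let $\rho$ be as in the definition of $s$-stability, and consider the consistent family $g_I=\rho_I-\pi_IP_0$.

Where $\pi_IP_0>0$ we have $\pi_IP\ge b$, hence $\rho_I\ge(1-\eta)\pi_IP$ and
\[ \pi_IP_0\le(1-\eta)^2\pi_IP\le(1-\eta)\rho_I. \]
On the other hand, at every point,
\[ \pi_IP_0\ge(1-2\eta)(\pi_IP-V\kappa)\ge(1-2\eta)(\rho_I-\eta h). \]
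It follows that
\begin{equation}\label{eq:remainder}
\eta\rho_I\le g_I\le\min(\rho_I,\,2\eta\rho_I+\eta h).
\end{equation}
In particular $g_I\ge0$ and $g_{S_e}\ge\eta\rho_{S_e}$. By Lemma \ref{lem:markov},
\begin{equation}\label{eq:crude}
G(g)\le\eta^{1-m}G(\rho)\le C\eta^{1-m}\bigl(\min_I\rho_I\bigr)^\theta.
\end{equation}
The function $G(g)$ is continuous where $\min_I\rho_I>0$ by its definition, and at the other points by \eqref{eq:crude}. Thus $P'=P_0+G(g)$ belongs to $\Pi(\rho)$.

Where $\min_I\rho_I<h$, \eqref{eq:crude} gives $G(g)\le C\eta$. Elsewhere \eqref{eq:remainder} gives $g_I\le3\eta\rho_I$ for all $I$, so $G(g)\le3^m\eta\,G(\rho)\le C\eta$. Consequently
\[ \norm{P'-P}_\infty\le2\eta\norm{P}_\infty+\kappa+C\eta, \]
which is less than $\eps$ if $\eta$ is small enough.
\end{proof}

We turn to the counterexamples. They are obtained by adding to a fixed coupling a small piece whose marginals force it to be tall.

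\begin{lemma}\label{lem:criterion}
For $0<\tau<1$, let $Q_\tau$ be a smooth coupling on $\R^D$ and let $\mu=\mu(\tau)\in(0,1)$. Suppose that, as $\tau\to0$,
\begin{itemize}
\item $\mu\to0$, $\norm{\mu\,\pi_IQ_\tau}_\infty\to0$ and $\norm{\mu\,\pi_IQ_\tau}_s\le C$ for all $I\in\cH$;
\item $\mu\norm{Q}_\infty\ge c$ for every coupling $Q$ with $\pi_IQ=\pi_IQ_\tau$ for all $I\in\cH$.
\end{itemize}
Then $\cH$ is not $s$-stable on the whole space. If the diameter of $\spt Q_\tau$ stays bounded, then $\cH$ is not $s$-stable on cubes either.
\end{lemma}

\begin{proof}
Translate $Q_\tau$ so that its support lies in $(2/3,\infty)^D$. In the bounded case we can place it in $(2/3,1)^D$ after a fixed dilation, which changes only the constants. Fix a smooth coupling $P$ supported in $(0,1/3)^D$, and let $\rho$ be the system of marginals of $(1-\mu)P+\mu Q_\tau$. Then $\norm{\rho_I}_s$ stays bounded and $\rho_I\to\pi_IP$ uniformly.

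Let $P'\in\Pi(\rho)$ and $P'(x)>0$. For each $I$ we have $\rho_I(x_I)>0$, so the coordinates of $x_I$ are either all below $1/3$ or all above $2/3$. As $\cH$ is connected, the same alternative holds for $x$. The part of $P'$ where all coordinates exceed $2/3$ is therefore $\mu Q$, with $Q$ a coupling having the marginals of $Q_\tau$. Since $P$ vanishes there, $\norm{P'-P}_\infty\ge c$.
\end{proof}

To verify the second hypothesis we use a variant of the familiar fact that the Markov combination maximizes entropy.

\begin{lemma}\label{lem:entropy}
Every coupling $Q$ satisfies
\[ \norm{Q}_\infty\prod_{I\in\cH}\lvert\spt\pi_IQ\rvert\prod_e\norm{\pi_{S_e}Q}_\infty\ge1. \]
\end{lemma}

\begin{proof}
Put $g_I=\pi_IQ$. On $\{Q>0\}$ consider the $m+1$ functions $G(g)/Q$ and $1/g_I$, $I\in\cH$. Their product is
\[ \frac1{Q\prod_eg_{S_e}}\ge\frac1{\norm{Q}_\infty\prod_e\norm{g_{S_e}}_\infty}. \]
Their integrals against the probability measure $Q\,dx$ are at most $1$ and $\lvert\spt g_I\rvert$, respectively. Integrate the $(m+1)$-th root of the product and apply H\"older's inequality.
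\end{proof}

Fix smooth densities $\phi_j$ on $\R^{d_j}$ supported in $(0,1)^{d_j}$, and write $\phi_{j,r}(y)=r^{-d_j}\phi_j(y/r)$. We shall use the elementary fact that bounds $\norm{\nabla^kf}_\infty\le C_kHr^{-k}$ for all $k\ge0$, with $r\le1$, imply $\norm{f}_s\le CHr^{-s}$.

In the next construction each marginal has its own length scale, prescribed by the right eigenvector of $A$. We reconcile the different scales by spreading each marginal over a suitable number of small cubes.

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
It is enough to disprove $\lambda$-stability. Let $t$ be a positive vector with $At=\lambda t$.

\emph{Step 1: the scales.} Every separator is now a singleton, $S_e=\{j(e)\}$. Let $I,J$ be adjacent in $T$, with $I\cap J=\{j\}$. Rows $I$ and $J$ of $A$ agree outside columns $I$ and $J$. Subtracting the corresponding eigenvector equations gives
\[ (\lambda+d(I)-d_j)\,t_I=(\lambda+d(J)-d_j)\,t_J. \]
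The members containing $j$ form a subtree, so the number
\[ v_j=(\lambda+d(I)-d_j)\,t_I \]
is the same for all $I\ni j$. Rooting $T$ at any $I$, we also find
\begin{equation}\label{eq:balance}
\sum_ev_{j(e)}=\sum_{J\ne I}(\lambda+A_{IJ})\,t_J=\lambda\sum_{J\in\cH}t_J.
\end{equation}
Let $u=\min_I(\lambda+d(I))\,t_I$. For $0<\tau<1$ define
\[ \mu=\tau^u,\qquad r_I=\tau^{t_I},\qquad n_I=\mu\,r_I^{-\lambda-d(I)},\qquad R_j=(\mu\,\tau^{-v_j})^{1/d_j}. \]
These numbers satisfy
\begin{equation}\label{eq:count}
(R_j/r_I)^{d_j}=n_I\ge1\qquad\text{for all }j\in I.
\end{equation}

\emph{Step 2: the marginals.} Let $g_j$ be the convolution of $\phi_{j,R_j}$ with all the functions $\phi_{j,r_I}$, $I\ni j$. Omitting one factor, write
\[ g_j=h_{j,I}*\phi_{j,r_I}. \]
Both $g_j$ and $h_{j,I}$ are densities bounded by $CR_j^{-d_j}$. Since $r_I\le R_j$ for all $I\ni j$, they are supported in $[0,(m+1)R_j]^{d_j}$.

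Fix $I$, and for each $j\in I$ divide $\R^{d_j}$ into grid cells of side $r_I$. By \eqref{eq:count}, $h_{j,I}$ gives positive mass to at most $Cn_I$ cells, and mass at most $C/n_I$ to each. For each $j\in I$, cut $[0,1]$ into consecutive intervals whose lengths are these masses. The common refinement of these partitions has at most $Cn_I$ intervals. Each of its intervals $E$ selects one cell for every $j\in I$. Let $h_{j,I}^E$ be the restriction of $h_{j,I}$ to the selected cell, normalized to have mass one, and put
\[ \nu_I=\sum_E\lvert E\rvert\bigotimes_{j\in I}h_{j,I}^E,\qquad g_I=\nu_I*\bigotimes_{j\in I}\phi_{j,r_I}. \]
The one-variable marginals of $\nu_I$ are the $h_{j,I}$, so those of $g_I$ are the $g_j$. Since two members of $\cH$ share at most one index, $g=(g_I)$ is a system of marginals.

The function $\nu_I$ lives on at most $Cn_I$ grid cubes of side $r_I$. Each has mass at most $C/n_I$, because its projections do. Hence
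\begin{equation}\label{eq:three}
\begin{aligned}
\norm{\nabla^kg_I}_\infty&\le C_k\,n_I^{-1}r_I^{-d(I)-k}=C_k\,\mu^{-1}r_I^{\lambda-k},\\
\lvert\spt g_I\rvert&\le C\,n_Ir_I^{d(I)}=C\mu\,r_I^{-\lambda},\\
\norm{g_j}_\infty&\le CR_j^{-d_j}=C\mu^{-1}\tau^{v_j}.
\end{aligned}
\end{equation}

\emph{Step 3: conclusion.} Let $Q_\tau=G(g)*\bigotimes_j\phi_{j,r}$, where $r=\min_Ir_I$. This is a smooth coupling. Its marginals still satisfy \eqref{eq:three}, because the convolution does not increase uniform norms and enlarges each supporting cube by a bounded factor. The first line of \eqref{eq:three} gives the first hypothesis of Lemma \ref{lem:criterion} with $s=\lambda$. If $Q$ has the same marginals as $Q_\tau$, then Lemma \ref{lem:entropy}, \eqref{eq:three} and \eqref{eq:balance} yield
\[ 1\le C\norm{Q}_\infty\cdot\mu^m\tau^{-\lambda\sum_It_I}\cdot\mu^{1-m}\tau^{\sum_ev_{j(e)}}=C\mu\norm{Q}_\infty. \]
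Thus Lemma \ref{lem:criterion} applies.
\end{proof}

This example also works on cubes if every $R_j$ is at most one, that is, if
\begin{equation}\label{eq:room}
\max_jv_j\le\min_I(\lambda+d(I))\,t_I.
\end{equation}
For trees we can make this condition explicit.

\begin{lemma}\label{lem:tree}
Let $\cH$ be the edge set of a tree on $\{1,\dots,N\}$. For $s>0$, the function $\Psi(s)$ in \eqref{eq:psi} has the sign of $s-\lambda$. Moreover, \eqref{eq:room} holds if, at $s=\lambda$, we have $p_ip_j\le p_k$ for all $\{i,j\}\in\cH$ and all $k$.
\end{lemma}

\begin{proof}
Put $q_j=1-p_j$ and $t_{\{i,j\}}=q_iq_j/s$. If $J=\{i,j\}$ and $S(J,I)=\{j\}$, then $(s+A_{IJ})t_J=q_j$. The separator $\{j\}$ occurs on $\deg j-1$ edges of $T$, where $\deg j$ is the number of members containing $j$. Using $m=N-1$, we get for every $I$
\[ st_I-(At)_I=\sum_{\{i,j\}\in\cH}q_iq_j-\sum_j(\deg j-1)\,q_j=\Psi(s). \]
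Pairing with the left eigenvector $w$, normalized by $\sum_Iw_I=1$, gives
\[ \Psi(s)=(s-\lambda)\sum_Iw_It_I. \]
This proves the first claim, and shows that $At=\lambda t$ when $s=\lambda$. For this eigenvector, $v_k=1-p_k$ and $(\lambda+d_i+d_j)\,t_{\{i,j\}}=1-p_ip_j$. The second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
For (a) and (b) a single bump suffices. Given exponents $a_j\ge0$, put
\[ Q_\tau=\bigotimes_j\phi_{j,\tau^{a_j}},\qquad\mu=\tau^{\sum_jd_ja_j},\qquad b_I=\sum_{j\notin I}d_ja_j. \]
Any coupling $Q$ with the marginals of $Q_\tau$ is supported in a box of volume $\mu$, so $\mu\norm{Q}_\infty\ge1$. The function $\mu\,\pi_IQ_\tau$ is a bump of height $C\tau^{b_I}$ with side lengths $\tau^{a_j}$, $j\in I$. Hence Lemma \ref{lem:criterion} applies, with bounded supports, provided that
\begin{equation}\label{eq:box}
b_I\ge s\max_{j\in I}a_j>0\qquad\text{for all }I\in\cH.
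\end{equation}

In case (a), take $a_j=1$ for all $j$. Then $b_I=\lambda$ by \eqref{eq:rows}, so \eqref{eq:box} holds with $s=\lambda$.

In case (b) we have $\Psi=(1-p_N)(1-\sum_{i<N}p_i)$, so Lemma \ref{lem:tree} gives $\sum_{i<N}d_i/(\lambda+d_i)=1$. Take $a_N=0$ and $a_i=1/(\lambda+d_i)$ for $i<N$. Then $b_{\{i,N\}}=1-d_ia_i=\lambda a_i$, and again \eqref{eq:box} holds with $s=\lambda$.

In case (c) we use the example from (ii). Let $a=\min_jd_j$ and $b=\max_jd_j$. By Lemma \ref{lem:tree}, condition \eqref{eq:room} follows from
\[ \frac{b^2}{(\lambda+b)^2}\le\frac a{\lambda+a}, \]
which is equivalent to $(b-a)^2\le a(\lambda+a)$. This holds because $(b-a)^2\le(N-1)a^2$ by assumption, while $\lambda\ge(N-2)a$ by \eqref{eq:rows}.
\end{proof}

\section{Remarks on Theorem \ref{thm:main}}\label{sec:remarks}

\subsection*{A. Acyclicity is necessary}

For a cyclic pattern, consistent marginals may have no coupling at all \cite{V}. We show that approximation fails even for marginals which do have a smooth coupling.

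\begin{prop}\label{prop:cyclic}
If the pattern $\cH$ is not acyclic, there are smooth couplings $P$ and $Q_n$, supported in $[0,1]^D$, such that
\begin{itemize}
\item $\norm{\pi_IQ_n-\pi_IP}_s\to0$ for all $I\in\cH$ and all $s>0$;
\item every probability measure with marginals $(\pi_IQ_n)_{I\in\cH}$ gives zero mass to $\{P>0\}$.
\end{itemize}
In particular, every coupling $P'$ with these marginals satisfies $\norm{P'-P}_\infty\ge\norm{P}_\infty$.
\end{prop}

The proof encodes repeated doubling in a three-way table. That the two-way marginals of such tables can encode linear equations is due to De Loera and Onn \cite{DO}. An infinite three-way table is also used in \cite{GKZ}, to disprove dual attainment.

\begin{proof}
\emph{Step 1: three indices.} Let $e_0,e_1,\dots$ be the unit sequences indexed by $\N=\{0,1,\dots\}$. The matrices $E_{ab}=(e_a-e_0)\otimes(e_b-e_0)$, $a,b\ge1$, are linearly independent. Put $M_0=-2E_{11}$. For $k\ge0$ and $(a,b,c)=(2k+1,2k+2,2k+3)$, let $M_{6k+1},\dots,M_{6k+6}$ be $2^{-k}$ times the matrices
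\begin{gather*}
E_{aa}-E_{ab},\qquad E_{aa}-E_{ba},\qquad E_{ab}-E_{cb},\qquad E_{ba}-E_{bc},\\
E_{bb},\qquad E_{cb}+E_{bc}-E_{bb}-E_{cc}.
\end{gather*}
Each $M_f$ is a non-zero multiple of a matrix $(e_i-e_{i'})\otimes(e_j-e_{j'})$. Each involves a basis matrix absent from its predecessors, so any finite set of the $M_f$ is linearly independent. On the other hand, the six displayed matrices add up to $2E_{aa}-E_{cc}$, so the absolutely convergent series $\sum_fM_f$ telescopes to zero.

The table $Z(i,j,f)=M_f(i,j)$ therefore has vanishing two-way marginals. Let $Z_n^+$ and $Z_n^-$ be its positive and negative parts, set to zero for $f>n$. We claim that each of them is the only non-negative table with its two-way marginals.

Indeed, in any such table the slices $f>n$ vanish. A slice $f\le n$ is supported on the two rows and two columns of $M_f$, and has prescribed row and column sums. It therefore differs from the given slice by a multiple of $M_f$. The remaining marginal forces these multiples to add up to zero, so they all vanish.

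\emph{Step 2: general patterns.} Join two indices when they lie in a common member of $\cH$. By \cite{BFMY}, $\cH$ has a junction tree if and only if this graph has no chordless cycle of length at least four and each of its cliques lies in a member of $\cH$. After relabelling, we can thus find $W=\{1,\dots,\ell\}$ of one of two kinds, and we define a table $Y$ on $\N^W$ accordingly.
\begin{itemize}
\item $W$ is a chordless cycle and $\ell\ge4$. The maximal sets of the form $I\cap W$ are the cyclically consecutive pairs. Put $Y(i,j,f,\dots,f)=Z(i,j,f)$.
\item $W$ is a minimal clique contained in no member, so $\ell\ge3$. The maximal sets $I\cap W$ are the subsets of $W$ of size $\ell-1$. Put $Y(i,j,f,z)=(-1)^{z_4+\dots+z_\ell}Z(i,j,f)$ for $z\in\{0,1\}^{\ell-3}$.
\end{itemize}
All other entries are zero. In both cases the marginals of $Y$ on all sets $I\cap W$ vanish.

Let $Y_n^-$ be the negative part of $Y$, set to zero for $f>n$. It is the only non-negative table with its marginals on the sets $I\cap W$. In the first case these marginals force the last $\ell-2$ indices to coincide, and Step 1 applies. In the second case they prescribe the two-way marginals of each slice with $z$ fixed, and Step 1 applies to each slice.

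\emph{Step 3: smoothing.} For $j\in W$ and $a\in\N$, let $\beta_{j,a}$ be a translate of $\phi_{j,r}$ with $r=\frac14(a+1)^{-2}$. For each $j$ we can choose these translates with disjoint supports in $[0,1]^{d_j}$. To a table $U$ associate the function
\[ B[U](x)=\sum_{\alpha\in\N^W}U(\alpha)\prod_{j\in W}\beta_{j,\alpha_j}(x_j)\prod_{j\notin W}\phi_j(x_j). \]
Let $P$ and $Q_n$ be $B[Y^+]$ and $B[Y_n^-]$, normalized to have integral one.

For each $f$, the table $Y$ has a bounded number of non-zero entries. They have size $O(2^{-f/6})$ and indices $O(f+1)$. Hence the series $B[Y^\pm]$ converge uniformly together with all their derivatives. Since $\pi_IB[Y^+]=\pi_IB[Y^-]$, the first assertion follows.

A probability measure with the marginals of $Q_n$ is carried by the disjoint sets
\[ \{x:x_j\in\spt\beta_{j,\alpha_j}\text{ for all }j\in W\},\qquad\alpha\in\N^W. \]
By Step 2, the masses it gives to these sets are proportional to $Y_n^-(\alpha)$. They vanish whenever $Y^+(\alpha)>0$, which proves the second assertion.
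\end{proof}

\subsection*{B. A Lipschitz bound is never enough}

With all $a_j=1$, condition \eqref{eq:box} holds for $s\le D-\max_Id(I)$. Let $s_*$ be the infimum of the exponents for which an acyclic pattern is stable, either on cubes or on the whole space. Then
\[ 1\le D-\max_Id(I)\le s_*\le\lambda\le D-\min_Id(I). \]
This example and Proposition \ref{prop:cyclic} also show that no pattern is $1$-stable. So the theorem of \cite{BR} does not extend to any connected family of overlapping marginals, even if $P$ is smooth and the new marginals are uniformly Lipschitz.

\subsection*{C. The sharp threshold for stars}

Consider the star with centre $N$ and $m=N-1$ leaves, on cubes. Let $s>\lambda$, and put
\[ q_i=1-p_i=\frac s{s+d_i},\qquad\gamma=1-\sum_{i\le m}p_i\in(0,1). \]

\begin{prop}\label{prop:rate}
Let $P$ be a coupling and $\rho$ a system of marginals such that, for some $0<\delta\le1$ and all $I\in\cH$,
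\begin{equation}\label{eq:data}
\norm{P}_s\le L,\qquad\norm{\rho_I}_s\le L,\qquad\norm{\rho_I-\pi_IP}_\infty\le\delta.
\end{equation}
Then some $P'\in\Pi(\rho)$ satisfies $\norm{P'-P}_\infty\le C\delta^\gamma$. Conversely, if $L$ is large enough, then for every small $\delta$ there are $P$ and $\rho$ satisfying \eqref{eq:data} such that $\norm{P'-P}_\infty\ge c\delta^\gamma$ for all $P'\in\Pi(\rho)$.
\end{prop}

\begin{proof}
Write $f_i=\pi_{\{i,N\}}P$ and $\rho_i=\rho_{\{i,N\}}$, and let $\bar f$ and $\bar\rho$ be their marginals on $X_N$. Since we are on unit cubes, $\bar f\le\bar\rho+\delta$, and all marginals of $P$ have norm at most $L$. Put $\chi(z)=\min(1,\delta/z)$, with $\chi(0)=1$. For $0<\alpha\le1$ we have
\begin{equation}\label{eq:chi}
f_k^\alpha\chi(f_k)\le\delta^\alpha,\qquad\bar f^\alpha\chi(\bar\rho)\le2\delta^\alpha.
\end{equation}
Define
\[ P_0=P\,(1-\chi(\bar\rho))\prod_{k\le m}(1-\chi(f_k)), \]
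so that
\begin{equation}\label{eq:removed}
0\le P-P_0\le P\chi(\bar\rho)+\sum_{k\le m}P\chi(f_k).
\end{equation}
Since $s/(s+d_1+\dots+d_m)\ge\gamma$, Lemma \ref{lem:interp} gives $P\le C\bar f^\gamma$ and $P\le Cf_k^\gamma$. By \eqref{eq:chi}, $P-P_0\le C\delta^\gamma$.

Let $g_i=\rho_i-\pi_{\{i,N\}}P_0$, and let $\bar g$ be the common marginal of these functions on $X_N$. From
\[ \pi_{\{i,N\}}P_0\le(1-\chi(\bar\rho))(f_i-\delta)_+\le(1-\chi(\bar\rho))\rho_i \]
we get $g_i\ge\chi(\bar\rho)\rho_i\ge0$, and hence $\bar g\ge\min(\bar\rho,\delta)$.

For an upper bound, Lemma \ref{lem:interp} gives $f_i\le C\bar f^{q_i}$, and $\pi_{\{i,k,N\}}P\le Cf_k^{q_i}$ for $k\ne i$. Integrating \eqref{eq:removed} and using \eqref{eq:chi}, we obtain
\[ g_i\le\delta+f_i\chi(\bar\rho)+f_i\chi(f_i)+\sum_{k\ne i}\int_{X_k}\chi(f_k)\,\pi_{\{i,k,N\}}P\,dx_k\le C\delta^{q_i}. \]
The same lemma gives $g_i\le\rho_i\le C\bar\rho^{\,q_i}$. Therefore, on $\{\bar\rho>0\}$,
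\[ G(g)=\bar g^{\,1-m}\prod_{i\le m}g_i\le C\min(\bar\rho,\delta)^{1-m+\sum_iq_i}=C\min(\bar\rho,\delta)^\gamma, \]
while $G(g)=0$ on $\{\bar\rho=0\}$. Thus $G(g)$ is continuous and at most $C\delta^\gamma$, and $P'=P_0+G(g)$ proves the first claim.

For the converse, let $\psi_j=\phi_{j,1/3}$. Let $\beta_N$ be a translate of $\psi_N$, and for $i\le m$ let $\beta_i$ be a translate of $\phi_{i,r}$ with $r=\delta^{1/(s+d_i)}$. For small $\delta$ we can arrange that $\spt\beta_j\subseteq[2/3,1]^{d_j}$ for all $j$. Consider the smooth couplings
\begin{align*}
P&=(1-m\delta)\prod_{j\le N}\psi_j+\delta\,\beta_N\sum_{i\le m}\beta_i\prod_{k\le m,\ k\ne i}\psi_k,\\
Q&=(1-\delta)\prod_{j\le N}\psi_j+\delta\prod_{j\le N}\beta_j,
\end{align*}
and let $\rho$ be the system of marginals of $Q$. Since $\norm{\delta\beta_i}_s\le C$, the norms $\norm{P}_s$ and $\norm{\rho_i}_s$ are bounded independently of $\delta$. The concentrated terms cancel in the difference of the marginals:
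\[ \rho_i-\pi_{\{i,N\}}P=(m-1)\,\delta\,\psi_i\,(\psi_N-\beta_N). \]
This is at most $C\delta$ in absolute value.

Every $P'\in\Pi(\rho)$ gives mass $\delta$ to $\prod_j\spt\beta_j$. This set has volume at most $\delta^{1-\gamma}$, and $P$ vanishes on it because $m\ge2$. Hence $\norm{P'-P}_\infty\ge\delta^\gamma$. Replacing $\delta$ by a small constant multiple gives \eqref{eq:data} and completes the proof.
\end{proof}

In particular, for two marginals on cubes with $a$ and $b$ unshared coordinates and $s>\sqrt{ab}$, the optimal threshold under the bounds \eqref{eq:data}, with $L$ large, is
\[ \sigma(\eps)\asymp\eps^{(s+a)(s+b)/(s^2-ab)}\qquad\text{as }\eps\to0. \]

\end{document}
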